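# MaxECC in Hypergraphs: A Greedy Algorithm and a Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit MAXECC, in which the vertices of an edge-colored hypergraph with $k$ colors and rank $r$ are to be colored so as to maximize the weight of the edges that agree in color with all of their vertices. Srinivasan, Srinivasan, and Wu obtained the approximation ratio $(1-\mathrm e^{-r})/r$ by scaling and randomly rounding the solution of a linear program. We obtain this ratio from $k$ rounds of a deterministic greedy algorithm whose only subroutine is minimum cut. The proof uses neither linear programming nor probability: it rests on the fact that an edge meets at most $r$ color classes of an optimal solution. The same count gives the instance-dependent form of their bound. We also give a short analysis of their own algorithm.

## 1. Introduction

Edge-colored clustering groups objects according to the types of interaction in which they take part. We give a simple proof of the main approximation guarantee for this problem in the ICML 2026 paper of (Srinivasan et al., 2026).

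The data form a *hypergraph*: each vertex is an object, each edge is a set of objects that interact, and each edge carries one of $k$ colors recording the type of the interaction. For instance, the edges may be author lists, colored by research area (Amburg et al., 2020). The *rank* $r$ is the maximum number of vertices in an edge.

A clustering gives every vertex one color, and it *satisfies* an edge when all vertices of that edge receive the edge's color. MAXECC maximizes the weight of the satisfied edges, while MINECC minimizes the weight of the others. Our subject is MAXECC.

### 1.1. Prior Work

Angel et al. (2016) introduced MAXECC on graphs and gave an $\mathrm e^{-2}$-approximation by rounding a linear program (LP). They also solved the two-color case exactly, as an independent-set problem in a bipartite graph. After several intermediate improvements, Crane et al. (2025) reached $154/405\approx0.38$ for graphs and $(2/\mathrm e)^r/(r+1)$ for hypergraphs. For combinatorial algorithms for MINECC, see (Han & Veldt, 2026).

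Srinivasan et al. (2026) scale each LP value $x$ to $x\mathrm e^{-wx}$ before rounding, where $w\in(2/3,1)$. Their main theorem (Theorem 5.2 there) gives the ratio $\min_{e}\phi_w(z_e)$, where $z_e$ is the LP value of edge $e$ and

$$\phi_w(z)=\mathrm e^{-wz}\cdot\frac{1-\mathrm e^{-r(1-z)}}{r(1-z)},\qquad \phi_w(1)=\mathrm e^{-w}. \tag{1}$$

It identifies the worst case as $\phi_w(0)=(1-\mathrm e^{-r})/r$. The proof minimizes a function of $k-1$ variables by induction and then lets $k\to\infty$. That $z=0$ is the worst case is supported by plots for selected $w$, with the analytic proof deferred.

A shorter route to the ratio can be found in auction theory, although the MAXECC literature seems not to have noted it. If colors are read as bidders and vertices as goods, MAXECC becomes welfare maximization with rank-$r$ hypergraph valuations. For that problem, Abraham et al. (2012, Theorem 4.1) obtain the ratio $1/r$ by solving the same LP and applying the rounding of Kleinberg & Tardos (2002). This is the simplest earlier proof that we know. They remark that natural greedy algorithms do not seem able to achieve any ratio depending only on $r$.

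Our tools are classical. Our greedy step is a form of the *expansion move* of Boykov et al. (2001), who analyze energy minimization by summing over the labels of an optimal solution, as we do; see also (Gupta & Tardos, 2000). Kumar (2014) relates such moves to LP rounding. Our recurrence is the familiar one from greedy submodular maximization (Nemhauser et al., 1978). We are not aware of an earlier use of this combination for MAXECC or for hypergraph valuations.

### 1.2. Our Contributions

**(1) A counting proof.** We repeatedly make the best exchange that brings in edges of a single color. One double count shows that $k$ such rounds achieve $(1-\mathrm e^{-r})/r$, for all $k$, all $r$, and all nonnegative weights (Theorem 3.1). This is our main result.

**(2) The instance-dependent ratio.** Applied to a fractional solution, the same count shows that the same algorithm achieves $\min_e\phi_w(z_e)$ times the LP optimum, without solving the LP (Theorem 4.1).

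**(3) A direct analysis of scaling.** The theorem of (Srinivasan et al., 2026) is stated for one particular algorithm, so we also prove it for that algorithm (Theorem 5.1). We determine exactly the values of $w$ for which $z=0$ is the worst case. Contributions (1) and (2) do not depend on this part.

Table 1 lists what each proof of the worst-case ratio requires.

*Table 1.* Three routes to a ratio of at least $(1-\mathrm e^{-r})/r$

| | (Srinivasan et al., 2026) | (Abraham et al., 2012) | Theorem 3.1 |
|---|---|---|---|
| Subroutine | LP solver | LP solver | Minimum cut |
| Compared with | LP optimum | LP optimum | An optimal coloring |
| Randomness | Thresholds and a permutation | Colors and thresholds, drawn repeatedly | None |
| Argument | Multivariate minimization and limits | Conditioning on the first round that touches an edge | One double count, iterated |
| Guarantee holds | In expectation | In expectation | Always |

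**Perspective.** In view of (Abraham et al., 2012), we claim no new ratio. Their analysis is also short, but it needs a relaxation, a polynomial-time algorithm for linear programming, and a random process to return to an integral solution. Our main proof dispenses with all three. It is contained in Sections 2 and 3, and its only outside fact is that minimum cuts can be computed in polynomial time.

## 2. Preliminaries

### 2.1. Problem Definition

The input is a hypergraph $H=(V,E,\ell)$ whose edges are nonempty sets of at most $r$ vertices. Edge $e$ has a color $\ell(e)\in[k]=\{1,\dots,k\}$ and a weight $\omega_e\ge0$. Let $E_c$ be the set of edges of color $c$, and write $\omega(A)=\sum_{e\in A}\omega_e$ for $A\subseteq E$.

A coloring $\lambda:V\to[k]$ satisfies $e$ if it gives every vertex of $e$ the color $\ell(e)$. The **objective** is the weight of the satisfied edges, and OPT denotes its maximum. By adding unused colors if necessary, we assume that $k\ge r$.

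### 2.2. Independent-Set Formulation

Two edges *conflict* if they intersect and have different colors. We use two standard observations; the second is the two-color reduction of (Angel et al., 2016).

**Observation 1.** A set of edges can be satisfied by a single coloring if and only if it is conflict-free.

Indeed, conflict-freeness says precisely that no vertex is asked to take two different colors.

**Observation 2.** If $P$ and $Q$ are disjoint conflict-free subsets of $E$, then one minimum-cut computation finds a heaviest conflict-free subset of $P\cup Q$.

To see this, join a source to each $e\in P$ by an arc of capacity $\omega_e$, and join each $f\in Q$ to a sink by an arc of capacity $\omega_f$. Add an arc of infinite capacity from $e\in P$ to $f\in Q$ whenever they conflict. Discarding a set of edges removes all conflicts exactly when deleting their finite arcs separates the source from the sink.

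## 3. Greedy Exchange: $\frac{1-\mathrm e^{-r}}{r}$-Approximation

### 3.1. The Algorithm

Algorithm 1 maintains a conflict-free set of edges. In each round it may add any edges of one color and drop any of its current edges, and it makes the best such exchange.

---

**Algorithm 1** Greedy Exchange for MAXECC

**Input:** Weighted edge-colored hypergraph $H$.
**Output:** Coloring $\lambda:V\to[k]$.

1. $A_0\leftarrow\emptyset$.
2. **For** $j=1,\dots,k$: let $A_j$ be a heaviest conflict-free set that is contained in $A_{j-1}\cup E_c$ for some color $c$.
3. Return a coloring that satisfies all edges of $A_k$.

---

For each color $c$, Observation 2 applies with $P=A_{j-1}\setminus E_c$ and $Q=E_c$. The algorithm therefore needs $k^2$ minimum-cut computations, each on at most $|E|+2$ nodes.

### 3.2. Analysis

**Theorem 3.1.** *Algorithm 1 satisfies edges of total weight at least $\frac{1-\mathrm e^{-r}}{r}\cdot\mathrm{OPT}$.*

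*Proof.* Let $V_1,\dots,V_k$ be the color classes of an optimal coloring. Fix a round $j$, and for each color $c$ consider

$$B_c=\{e\in E_c: e\subseteq V_c\}\ \cup\ \{e\in A_{j-1}: e\cap V_c=\emptyset\}. \tag{2}$$

Each of the two parts is conflict-free; the first lies inside $V_c$ and the second lies outside it. So $B_c$ is a conflict-free subset of $A_{j-1}\cup E_c$, and hence $\omega(A_j)\ge\omega(B_c)$.

Now sum over $c$. The first parts contribute OPT in total. Each edge of $A_{j-1}$ meets at most $r$ classes, so it belongs to at least $k-r$ of the second parts. Thus

$$k\,\omega(A_j)\ \ge\ \mathrm{OPT}+(k-r)\,\omega(A_{j-1}). \tag{3}$$

Equivalently, $\mathrm{OPT}-r\,\omega(A_j)\le(1-r/k)\,\big(\mathrm{OPT}-r\,\omega(A_{j-1})\big)$. After $k$ rounds,

$$\mathrm{OPT}-r\,\omega(A_k)\ \le\ (1-r/k)^k\,\mathrm{OPT}\ \le\ \mathrm e^{-r}\,\mathrm{OPT}.\qquad\square$$

*Remark* 3.2. Suppose that the weights are integers, not all zero, and run the loop for $T>\frac kr\ln\omega(E)$ rounds. The integer $\mathrm{OPT}-r\,\omega(A_T)$ is then at most $\mathrm e^{-rT/k}\,\mathrm{OPT}<1$, so it is at most $0$. The same proof thus recovers the ratio $1/r$ of (Abraham et al., 2012) in deterministic polynomial time, and in particular $1/2$ for graphs. The Appendix shows that further rounds cannot improve on $1/r$.

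## 4. Refined Analysis: The Instance-Dependent Ratio

The refined ratio (1) is expressed in terms of LP values, so we now introduce the relaxation. Algorithm 1 is unchanged.

### 4.1. LP Formulation

The relaxation has variables $x_v^c,z_e\in[0,1]$ and reads

$$\max\ \sum_{e\in E}\omega_ez_e\quad\text{s.t.}\quad\sum_{c=1}^kx_v^c=1\ \ (v\in V),\qquad x_v^{\ell(e)}\ge z_e\ \ (e\in E,\ v\in e).$$

Fix an optimal solution $(x,z)$, of value $L\ge\mathrm{OPT}$, and put $m_e^c=\max_{v\in e}x_v^c$.

**Observation 3.** Every edge $e$ has $\sum_c m_e^c\le z_e+r(1-z_e)$.

For each $v\in e$, subtract $z_e$ from coordinate $\ell(e)$ of the vector $(x_v^c)_c$. This lowers $\sum_cm_e^c$ by $z_e$ and leaves at most $r$ nonnegative vectors, each of sum $1-z_e$. Their coordinatewise maximum has sum at most $r(1-z_e)$.

Next let $h(s)=\int_0^1\mathrm e^{-st}\,dt$. Then $h(s)=(1-\mathrm e^{-s})/s$ for $s>0$, and $\phi_w(z)=\mathrm e^{-wz}\,h(r(1-z))$.

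**Observation 4.** For $s,u\ge0$ we have $h(s+u)\ge\mathrm e^{-u/2}h(s)$. In particular, $1-\mathrm e^{-u}\ge u\,\mathrm e^{-u/2}$.

This holds because $\mathrm e^{s/2}h(s)=\sinh(s/2)/(s/2)$ is a power series with nonnegative coefficients, and so is nondecreasing for $s\ge0$. The second claim is the case $s=0$.

### 4.2. Approximation Guarantee

**Theorem 4.1.** *Let $\zeta=\min_{e\in E}z_e$ and $R=\zeta+r(1-\zeta)$. For every $w\ge1/2$, Algorithm 1 achieves*

$$\omega(A_k)\ \ge\ \frac{1-\mathrm e^{-R}}{R}\cdot L\ \ge\ \min_{e\in E}\phi_w(z_e)\cdot L.$$

*Proof.* In (2), take $V_c=\{v:x_v^c>\alpha\}$ with $\alpha$ uniform in $[0,1]$. The inequality $\omega(A_j)\ge\omega(B_c)$ holds for any vertex set $V_c$.

An edge $e$ lies inside $V_{\ell(e)}$ with probability at least $z_e$. By Observation 3, the expected number of colors $c$ for which $e$ meets $V_c$ is $\sum_cm_e^c\le z_e+r(1-z_e)\le R$. Summing over $c$ and taking expectations therefore gives (3) with $L$ in place of OPT and $R$ in place of $r$.

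Since $1\le R\le r\le k$, iterating as before yields $\omega(A_k)\ge h(R)\,L$. By Observation 4, $h(R)\ge\mathrm e^{-\zeta/2}\,h(r(1-\zeta))\ge\phi_w(\zeta)$. $\square$

*Remark* 4.2. Since $h$ is decreasing, $h(R)\ge h(r)$. So the ratio $(1-\mathrm e^{-r})/r$ also holds against the LP optimum.

## 5. Scaling: A Direct Analysis

### 5.1. The Scaling Algorithm

The algorithm of (Srinivasan et al., 2026) uses $g(x)=x\mathrm e^{-wx}$. It draws a uniformly random order of the colors and independent uniform thresholds $\alpha_c\in[0,1]$. Vertex $v$ receives the first color $c$ with $\alpha_c<g(x_v^c)$, or an arbitrary color if there is none.

We generate the order from independent arrival times, which lets us treat the competing colors one at a time. This device is standard in contention resolution; compare the treatment of hypergraph matching in (Brubach et al., 2018).

### 5.2. Approximation Guarantee

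**Theorem 5.1.** *Let $w\in[1/2,1]$.*

1. *The scaling algorithm satisfies each edge $e$ with probability at least $z_e\,\phi_w(z_e)$. Its expected value is therefore at least $\min_e\phi_w(z_e)\cdot L$.*
2. *The minimum of $\phi_w$ on $[0,1]$ equals $\phi_w(0)=(1-\mathrm e^{-r})/r$ if and only if $w\le w_r:=1-\frac{r}{\mathrm e^r-1}$.*

*Proof.* Order the colors by independent uniform times $\tau_c\in[0,1]$. Fix an edge $e$, and let $c=\ell(e)$. Since $w\le1$, the function $g$ is nondecreasing on $[0,1]$. Hence $e$ is satisfied whenever $\alpha_c<g(z_e)$ and no color $i\ne c$ has both $\tau_i<\tau_c$ and $\alpha_i<g(m_e^i)$. Conditioning on $\tau_c=t$ gives

$$\Pr[e\text{ is satisfied}]\ \ge\ g(z_e)\int_0^1\prod_{i\ne c}\big(1-t\,g(m_e^i)\big)\,dt.$$

For $t,m\in[0,1]$, the assumption $w\ge1/2$ and Observation 4 give

$$t\,g(m)\ \le\ tm\,\mathrm e^{-tm/2}\ \le\ 1-\mathrm e^{-tm}.$$

Also $\sum_{i\ne c}m_e^i\le r(1-z_e)$, by Observation 3 and $m_e^c\ge z_e$. The product is therefore at least $\mathrm e^{-tr(1-z_e)}$, and integrating proves the first claim.

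For the second claim, note that $\phi_w(z)=\int_0^1\mathrm e^{-rt}\,\mathrm e^{z(rt-w)}\,dt$ is convex in $z$. It is minimized at $0$ exactly when

$$\phi_w'(0)=\int_0^1(rt-w)\,\mathrm e^{-rt}\,dt=(1-w)\,h(r)-\mathrm e^{-r}$$

is nonnegative, that is, when $w\le w_r$. $\square$

*Remark* 5.2. The first claim covers the whole range $w\in(2/3,1)$ of (Srinivasan et al., 2026), without their assumption that $r(1-z_e)\le w(k-1)$. For $r\ge2$ we have $w_r\ge w_2=0.6869\ldots$, so $w=0.68$, for example, gives the ratio $(1-\mathrm e^{-r})/r$ at every such rank. For $w>w_r$, the minimum of $\phi_w$ is strictly below $\phi_w(0)$, so the restriction on $w$ in the second claim is necessary.

## 6. Conclusion and Open Problems

The $(1-\mathrm e^{-r})/r$ guarantee for MAXECC follows from the single counting inequality (3), and its instance-dependent form follows from the fractional version of that inequality. We close with two questions.

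- **Fewer cuts:** Can the ratio be reached with $O(k)$ minimum-cut computations instead of $k^2$?
- **Larger exchanges:** Can an efficiently computable exchange involving several colors at once improve on $1/r$?

## Impact Statement

This work simplifies the proof of a known approximation guarantee. We foresee no societal effects beyond those of edge-colored clustering itself.

## A. Tightness of the Ratio $1/r$

**Proposition A.1.** *For every $r\ge2$ and $\epsilon\in(0,1)$, there is a rank-$r$ instance on which Algorithm 1, run for any positive number of rounds, achieves exactly $\frac{1+\epsilon}{r}\cdot\mathrm{OPT}$.*

*Proof.* Take a central edge $\{v_1,\dots,v_r\}$ of weight $1+\epsilon$, together with edges $\{v_i,u_i\}$ of weight $1$ for $i\in[r]$, where the $u_i$ are distinct new vertices. Give the $r+1$ edges distinct colors. The unit-weight edges are pairwise disjoint and each conflicts with the central edge, so $\mathrm{OPT}=r$.

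The first round selects the central edge. A later round can bring in only one unit-weight edge, at the cost of the heavier central edge, so the solution never changes. $\square$
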